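**A SHORT PROOF OF THE SEQUENTIAL AND SIMULTANEOUS LIFTING THEOREMS FOR GUB CONSTRAINED KNAPSACK POLYTOPES**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Lee described the facets that arise by lifting a minimal cover inequality of a full-dimensional GUB (generalized upper bound) constrained knapsack polytope. They assume that the inequality defines a facet once a heaviest item is fixed in each GUB set outside the cover. Lifting one GUB set at a time then yields a facet in $O(nm)$ operations, for $n$ variables and $m$ GUB sets, and the facets obtained by lifting all sets at once correspond to the vertices of an explicit polyhedron. Both facet statements are derived here, under the same hypotheses, from one observation: an affine subspace that contains one of a family of parallel flats contains every member that it meets. The proof needs no list of independent points, no polarity, and no change of variables. The time bound and bounds on the lifted coefficients are also proved directly, and a sign condition in the original theorem is shown to be redundant.

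**Key words.** GUB knapsack polytope, cover inequalities, sequential lifting, simultaneous lifting, facets

**AMS subject classifications.** 90C10, 90C27

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be partitioned into nonempty sets $N_1,\dots,N_m$, called *GUB sets*, and write $x(S)=\sum_{j\in S}x_j$. The knapsack problem with GUB constraints is

$$\text{(GKP)}\qquad \text{minimize}\ \{cx:\ ax\ge b,\ \ x(N_i)\le 1\ \text{ for } i=1,\dots,m,\ \ x\in\{0,1\}^n\},$$

where $b$ and the weights $a_j$ are positive integers. We denote its feasible set by $X$ and put $P=\operatorname{conv}(X)$. As in Sherali and Lee [13], $P$ is assumed throughout to be full-dimensional.

The problem was studied by Sinha and Zoltners [14], and its polytope by Johnson and Padberg [6] and Wolsey [16]. Interest in the facets of $P$ comes largely from the success of lifted cover inequalities as cutting planes, demonstrated by Crowder, Johnson, and Padberg [3]. For the ordinary knapsack polytope, the theory of these inequalities goes back to Balas [1], Padberg [8], and Balas and Zemel [2]. Nemhauser and Vance [7] extended results of [2] to packing knapsacks with GUB constraints. Hojny et al. [5] survey the area, and Qian et al. [9] give a recent use of lifting under GUB constraints.

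The main theorem of Sherali and Lee [13] has two halves. Both start from a minimal GUB cover whose inequality defines a facet of a restriction of $P$, which is condition (1) below. The first half [13, Props. 3.1 and 3.2 and the end of §3] says that lifting the remaining GUB sets one after another, in any order, produces a facet of $P$ in $O(nm)$ operations. The second [13, Props. 4.1 and 4.2] says that the simultaneous liftings that define facets are the vertices of an explicit polyhedron, subject to a sign condition on the right-hand side. In [13] the first half is proved by constructing tight points and eliminating multipliers to check their independence. The second is developed from the reformulation–linearization technique of Sherali and Adams [12], and is proved through a polar polyhedron and a projective rescaling of its vertices.

Each half also has a close relative in general lifting theory. Qu and Lee [10, Thm. 3] lift a facet over a simplex of indicator variables, which amounts to the step for one GUB set. Their proof uses explicit points and determinants, in two cases. Zemel [17] established the correspondence between lifted facets and vertices for more general 0-1 polytopes, and this can be brought to bear on $P$ through the substitution of Johnson and Padberg [6]. The shortest route that we know in the literature thus consists of two separate lifting theorems and a change of variables.

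We replace these by a single criterion, proved in one paragraph, and we use none of the results just cited. Several ideas are nevertheless borrowed. Lifting through a value function is classical (Wolsey [15]; Gu, Nemhauser, and Savelsbergh [4]), and Richard and Tawarmalani [11] treat liftings as affine minorants of such a function. Our recursion in §3 is that of Zemel [18], as adapted in [13]. The contribution here is the argument by parallel flats, which uses only elementary affine geometry, and the derivation of both halves from it in the original variables.

The criterion is proved in §2. In §3 we apply it to one GUB set and obtain the sequential half, together with the time bound. In §4 we apply it to all sets outside the cover and obtain the simultaneous half, without the sign condition. This completes the proof of the main theorem. Bounds on the coefficients are added in §4.1, and §5 specializes them to the ordinary knapsack polytope.

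## 2. Minimal GUB covers and a lifting criterion.

Let $G\supseteq X$ be the set of 0-1 vectors that satisfy the GUB constraints. In each GUB set choose an item of largest weight, called its *key*, and let $u$ be the incidence vector of the keys. To *reset* $N_i$ in a vector $x\in G$ is to replace the subvector $x_{N_i}$ by $u_{N_i}$. Resetting never decreases $ax$, so it maps $X$ into $X$.

For a union $L$ of GUB sets, put $X_L=\{x_L:x\in X\}$ and $P_L=\operatorname{conv}(X_L)$. As a projection of $P$, the polytope $P_L$ is full-dimensional in $\mathbb R^L$. By resetting, $y\in X_L$ if and only if $(y,u_{N-L})\in X$. Hence $P_L$ is also the restriction of $P$ obtained by fixing the keys outside $L$, which is written $\operatorname{conv}(X(N-L))$ in [13].

On $G$, the subvector $x_{N_p}$ ranges over the vertex set

$$\Delta_p=\{0\}\cup\{e_j:j\in N_p\}$$

of a simplex, where $e_j$ is a unit vector. No proper subset of $\Delta_p$ affinely spans $\mathbb R^{N_p}$, so $X_{N_p}=\Delta_p$.

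Let $K$ be a union of $r\ge1$ GUB sets, and put

$$\overline K=N-K,\qquad \lambda=b-\sum_{j\in\overline K}a_ju_j .$$

The set $K$ is a *minimal GUB cover* if $\lambda>0$ and every key in $K$ has weight at least $\lambda$. In that case the *cover inequality* $x(K)\ge1$ is valid for $P$. The points of $X_K$ at which it is tight are the vectors $e_j$ with $a_j\ge\lambda$, and these include the keys. It therefore defines a facet of $P_K$ exactly when

$$a_j\ge\lambda\quad\text{for all } j\in K. \tag{1}$$

We write $\mu_h$ for the sum of the $h$ largest key weights in $K$, with $\mu_0=0$ and $\mu_h=\mu_r$ for $h>r$. This is the largest weight that at most $h$ items of $K$ can supply under the GUB constraints.

Now let $L$ and $V$ be disjoint unions of GUB sets, with $L\neq\emptyset$. Let $g$ be an affine function of $x_L$ whose minimum over $X$ is zero, and define

$$\varphi(v)=\min\{g(x_L):x\in X,\ x_V=v\},\qquad v\in X_V. \tag{2}$$

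Then $\varphi\ge0$. Resetting the sets in $V$ at a minimizer of $g$ shows that $\varphi(u_V)=0$.

PROPOSITION 2.1. *Let $\ell$ be an affine function on $\mathbb R^V$ with $\ell(u_V)=0$.*

(i) *The inequality $g(x_L)\ge\ell(x_V)$ is valid for $P$ if and only if $\ell\le\varphi$ on $X_V$.*

(ii) *Suppose that it is valid and that $g\ge0$ defines a facet of $P_L$. Then it defines a facet of $P_{L\cup V}$ if and only if the contact set*

$$C=\{v\in X_V:\ell(v)=\varphi(v)\}$$

*affinely spans $\mathbb R^V$.*

*Proof.* Part (i) restates (2). For (ii), let $H$ be the hyperplane $g(y)=\ell(v)$ in $\mathbb R^L\times\mathbb R^V$, and let $A$ be the affine hull of $X_{L\cup V}\cap H$. We must decide when $A=H$. By (2) and validity, $X_{L\cup V}\cap H$ projects onto $C$, so $A$ projects onto $\operatorname{aff}C$. Since $g$ is not constant, the fibers of $H$ over the points $v\in\mathbb R^V$ are translates of one another. The fiber over $u_V$ lies in $A$, because the zeros $y$ of $g$ in $X_L$ affinely span $\{g=0\}$, and resetting puts each $(y,u_V)$ in $X_{L\cup V}$. Being an affine subspace, $A$ then contains every fiber that it meets. Thus $A$ is the union of the fibers over $\operatorname{aff}C$, and $A=H$ if and only if $\operatorname{aff}C=\mathbb R^V$. □

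## 3. Facets by sequential lifting.

Every function on the vertices of a simplex extends to an affine function. When $V$ is a single GUB set, we may therefore take $\ell=\varphi$.

PROPOSITION 3.1. *Let $L$ be a nonempty union of GUB sets, and let $\sum_{j\in L}\alpha_jx_j\ge\alpha_0$ be valid for $P$ and tight at some point of $X$. Let $N_p$ be a GUB set outside $L$, with key $t$, and for $s\in N_p-\{t\}$ put*

$$\eta=\min\Big\{\sum_{j\in L}\alpha_jx_j:x\in X,\ x_{N_p}=0\Big\},\qquad \zeta_s=\min\Big\{\sum_{j\in L}\alpha_jx_j:x\in X,\ x_s=1\Big\}.$$

*Then*

$$\sum_{j\in L}\alpha_jx_j+\sum_{s\in N_p-\{t\}}(\eta-\zeta_s)x_s+(\eta-\alpha_0)x_t\ \ge\ \eta \tag{3}$$

*is valid for $P$ and tight at some point of $X$. If the given inequality defines a facet of $P_L$, then* (3) *defines a facet of $P_{L\cup N_p}$.*

*Proof.* Take $g=\sum_{j\in L}\alpha_jx_j-\alpha_0$ and $V=N_p$, so that $X_V=\Delta_p$. The values of $\varphi$ at $0$, $e_s$, and $e_t$ are $\eta-\alpha_0$, $\zeta_s-\alpha_0$, and $0$. The affine function

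$$\ell(v)=\varphi(0)+\sum_{j\in N_p}\big(\varphi(e_j)-\varphi(0)\big)v_j$$

agrees with $\varphi$ on $\Delta_p$, and $g\ge\ell$ is (3). It is tight at every minimizer in (2), and its contact set is all of $\Delta_p$. Proposition 2.1 gives the remaining assertions. □

Induction on the number of sets lifted yields the following.

COROLLARY 3.2. *Let $K$ be a minimal GUB cover. Starting from $x(K)\ge1$, apply* (3) *to the GUB sets in $\overline K$ in any order. The result is valid for $P$, and it defines a facet of $P$ if* (1) *holds.* □

*Remark* 3.1. The weaker valid inequalities allowed in [13, Prop. 3.1(i)] are the other choices $\ell\le\varphi$ in Proposition 2.1(i).

It remains to evaluate $\varphi$ quickly at each step.

PROPOSITION 3.3. *For a minimal GUB cover made up of $r$ GUB sets, and for any lifting order, the inequality of Corollary* 3.2 *can be computed with $O(nr)$ arithmetic operations and comparisons.*

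*Proof.* Write the current inequality as $g(x)\ge0$. Initially $g(x)=x(K)-1$, and lifting $N_p$ replaces $g$ by $g'(x)=g(x)-\varphi(x_{N_p})$ on $G$. Hence $g$ remains integer valued on $G$, and $g(u)=r-1$ throughout. For integers $h\ge0$, put

$$w(h)=\max\{ax-b:\ x\in G,\ g(x)\le h\}.$$

Since $u$ maximizes $ax$ over $G$, we have $w(h)=w(r-1)$ for $h\ge r-1$. So only $w(0),\dots,w(r-1)$ need be stored. Their initial values $w(h)=\mu_{h+1}-\lambda$ are found in $O(n+r\log r)$ operations.

For $v\in\Delta_p$, let $d(v)=\sum_{j\in N_p}a_j(u_j-v_j)$ be the weight lost by choosing $v$ in place of the key. As $g$ does not involve $N_p$, imposing $x_{N_p}=v$ lowers the maximum $w(h)$ by exactly $d(v)$. The lowered maximum is nonnegative precisely when $\varphi(v)\le h$. Moreover, when $x_{N_p}=v$, the constraint $g'(x)\le h$ reads $g(x)\le h+\varphi(v)$. The table $w'$ for $g'$ is therefore obtained from

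$$\varphi(v)=\min\{h\ge0:w(h)\ge d(v)\},\qquad w'(h)=\max_{v\in\Delta_p}\{w(h+\varphi(v))-d(v)\}. \tag{4}$$

Evaluating (4) for all $v\in\Delta_p$ and $0\le h\le r-1$ takes $O(r|N_p|)$ operations. Summing over $p$ gives the bound. □

*Example* 3.1. We use the instance of [13, Example 4.2]. Here $a=(2,5,2,3,1,3,1,3,2,2,2,2)$ and $b=16$. The GUB sets are $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$, and four singletons whose union is $K$. Thus $\lambda=2$, condition (1) holds, and the initial table is $(0,2,4,6)$.

For the set $\{1,2\}$, the choices $0$ and $e_1$ lose weights $5$ and $3$. By (4), $\varphi(0)=3$ and $\varphi(e_1)=2$, and the table becomes $(1,3,4,6)$. Lifting the other three sets in the order listed leaves the table unchanged and gives the facet

$$x_1+3x_2+x_3+x_4+x_6+x_8+x(K)\ge7 .$$

## 4. Facets by simultaneous lifting.

Let $K$ be a minimal GUB cover, and write $\bar u=u_{\overline K}$. For $\pi\in\mathbb R^{\overline K}$, consider the inequality

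$$x(K)+\sum_{j\in\overline K}\pi_jx_j\ \ge\ 1+\pi\bar u. \tag{5}$$

For a 0-1 vector $v$ on $\overline K$ that satisfies the GUB constraints, let $d(v)=\sum_{j\in\overline K}a_j(u_j-v_j)\ge0$. Completing $v$ to a point of $X$ requires weight $\lambda+d(v)$ from $K$. Hence $v\in X_{\overline K}$ if and only if $d(v)\le\mu_r-\lambda$. Define

$$f(\theta)=\min\{h\ge0:\mu_{h+1}\ge\lambda+\theta\},\qquad 0\le\theta\le\mu_r-\lambda,$$

and

$$\Pi=\{\pi\in\mathbb R^{\overline K}:\ \pi(\bar u-v)\le f(d(v))\ \text{ for all } v\in X_{\overline K}\}. \tag{6}$$

If each $v$ is identified with its support, this is the system (22) of [13], together with the row $0\le0$ for $v=\bar u$.

PROPOSITION 4.1. *Let $K$ be a minimal GUB cover.*

(i) *Inequality* (5) *is valid for $P$ if and only if $\pi\in\Pi$.*

(ii) *If* (1) *holds, then* (5) *defines a facet of $P$ if and only if $\pi$ is a vertex of $\Pi$.*

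*Proof.* Apply Proposition 2.1 with $L=K$, $V=\overline K$, $g=x(K)-1$, and $\ell(v)=\pi(\bar u-v)$. The least number of items of $K$ that supply weight $\lambda+d(v)>0$ is $f(d(v))+1$. Thus $\varphi(v)=f(d(v))$, which proves (i).

Now let $\pi\in\Pi$. The rows of (6) that are active at $\pi$ are those with $v\in C$. So $\pi$ is a vertex if and only if their normals $\bar u-v$, $v\in C$, span $\mathbb R^{\overline K}$. Since $\bar u\in C$, this says that $C$ affinely spans $\mathbb R^{\overline K}$, which proves (ii). □

*Remark* 4.1. In [13, Prop. 4.2] the equivalence (ii) is stated under the further condition $1+\pi\bar u>0$, which is used there to rescale the right-hand side to one. It is not needed above, and the next proposition shows that every vertex of $\Pi$ satisfies it.

### 4.1. Bounds on the lifted coefficients.

Fix a GUB set $N_p\subseteq\overline K$ with key $t$, and a choice $z\in\Delta_p$ other than $e_t$. Replacing $e_t$ by $z$ in a vector $v$ raises $\pi(\bar u-v)$ and $d(v)$ by amounts $\beta$ and $\delta$, where

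$$(\beta,\delta)=(\pi_t,\ a_t)\ \text{ if } z=0,\qquad (\beta,\delta)=(\pi_t-\pi_s,\ a_t-a_s)\ \text{ if } z=e_s .$$

Let $h$ be the largest integer in $\{0,\dots,r\}$ with $\mu_h\le\delta$, and put

$$LB=\min\{f(d(v))-f(d(v)-\delta):\ v\in X_{\overline K},\ v_{N_p}=z\}.$$

PROPOSITION 4.2. *If $K$ is a minimal GUB cover and $\pi$ is a vertex of $\Pi$, then*

$$h\ \le\ LB\ \le\ \beta\ \le\ f(\delta)\ \le\ h+1. \tag{7}$$

*In particular, $\pi_t\ge0$ for every key $t\in\overline K$.*

*Proof.* We take the four inequalities from right to left. Because $X_{N_p}=\Delta_p$, resetting shows that the vector equal to $z$ on $N_p$ and to $\bar u$ elsewhere lies in $X_{\overline K}$. In particular, $f(\delta)$ is defined. If $h+2\le r$, then $\lambda+\delta<\lambda+\mu_{h+1}\le\mu_{h+2}$, since every key in $K$ weighs at least $\lambda$. So $f(\delta)\le h+1$. If $h+2>r$, then $f(\delta)\le r-1\le h$. The row of (6) for the vector just described is $\beta\le f(\delta)$.

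At a vertex, $C$ affinely spans $\mathbb R^{\overline K}$, so its projection on $N_p$ is all of $\Delta_p$. Choose $v\in C$ with $v_{N_p}=z$, and obtain $v'\in X_{\overline K}$ by resetting $N_p$. Subtracting the row for $v'$ from the active row for $v$ gives

$$\beta\ge f(d(v))-f(d(v)-\delta)\ge LB.$$

Finally, let $0\le\theta\le\mu_r-\lambda-\delta$ and $k=f(\theta)$. Then $\lambda+\theta>\mu_k$, and so

$$\lambda+\theta+\delta>\mu_k+\mu_h\ge\mu_{k+h}.$$

Hence $f(\theta+\delta)\ge k+h$, which gives $LB\ge h$. □

*Example* 4.1. In Example 3.1, take $N_p=\{1,2\}$. The choices $z=0$ and $z=e_1$ have $\delta=5$ and $\delta=3$, so (7) gives $2\le\pi_2\le3$ and $1\le\pi_2-\pi_1\le2$. Hence $0\le\pi_1\le2$. The bounding formulas of [13, §4.1], which we do not rederive, give the unconditional ranges $0\le\pi_2\le3$ and $-2\le\pi_1\le2$ for this instance.

## 5. The ordinary knapsack polytope as a special case.

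Suppose that every GUB set is a singleton. Every item is then a key, so each minimal cover satisfies (1). Proposition 4.1 becomes the description of simultaneously lifted facets due to Balas and Zemel [2].

In Proposition 4.2 the only choice is $z=0$, so $\beta=\pi_t$ and $\delta=a_t$. The number $h$ is then the lower bound of Balas and Zemel, and $LB$ is the lower bound (43) of [13]. The first inequality in (7) is therefore the comparison of these two bounds made in [13, Prop. 5.1], and (7) extends it to arbitrary GUB sets.

## REFERENCES

[1] E. Balas, *Facets of the knapsack polytope*, Math. Programming, 8 (1975), pp. 146–164.

[2] E. Balas and E. Zemel, *Facets of the knapsack polytope from minimal covers*, SIAM J. Appl. Math., 34 (1978), pp. 119–148.

[3] H. Crowder, E. L. Johnson, and M. Padberg, *Solving large-scale zero-one linear programming problems*, Oper. Res., 31 (1983), pp. 803–834.

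[4] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh, *Sequence independent lifting in mixed integer programming*, J. Comb. Optim., 4 (2000), pp. 109–129.

[5] C. Hojny, T. Gally, O. Habeck, H. Lüthen, F. Matter, M. E. Pfetsch, and A. Schmitt, *Knapsack polytopes: a survey*, Ann. Oper. Res., 292 (2020), pp. 469–517.

[6] E. L. Johnson and M. W. Padberg, *A note on the knapsack problem with special ordered sets*, Oper. Res. Lett., 1 (1981), pp. 18–22.

[7] G. L. Nemhauser and P. H. Vance, *Lifted cover facets of the 0-1 knapsack polytope with GUB constraints*, Oper. Res. Lett., 16 (1994), pp. 255–263.

[8] M. W. Padberg, *A note on zero-one programming*, Oper. Res., 23 (1975), pp. 833–837.

[9] W. Qian, K. Li, W.-K. Chen, and Y.-H. Dai, *Polyhedral results for two classes of submodular sets with GUB constraints*, preprint, arXiv:2601.18360, 2026.

[10] Y. Qu and J. Lee, *On disjunction convex hulls by lifting*, preprint, arXiv:2407.15244, 2024.

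[11] J.-P. P. Richard and M. Tawarmalani, *Lifting inequalities: a framework for generating strong cuts for nonlinear programs*, Math. Programming, 121 (2010), pp. 61–104.

[12] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

[13] H. D. Sherali and Y. Lee, *Sequential and simultaneous liftings of minimal cover inequalities for generalized upper bound constrained knapsack polytopes*, SIAM J. Discrete Math., 8 (1995), pp. 133–153.

[14] P. Sinha and A. A. Zoltners, *The multiple-choice knapsack problem*, Oper. Res., 27 (1979), pp. 503–515.

[15] L. A. Wolsey, *Facets and strong valid inequalities for integer programs*, Oper. Res., 24 (1976), pp. 367–372.

[16] L. A. Wolsey, *Valid inequalities for 0-1 knapsacks and MIPs with generalised upper bound constraints*, Discrete Appl. Math., 29 (1990), pp. 251–261.

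[17] E. Zemel, *Lifting the facets of zero-one polytopes*, Math. Programming, 15 (1978), pp. 268–277.

[18] E. Zemel, *Easily computable facets of the knapsack polytope*, Math. Oper. Res., 14 (1989), pp. 760–764.
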